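# The Stage Complexity of Sparsity-Constrained Community-Based Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the two-stage scheme of Jain, Cardone and Mohajer for community-based group testing with bounded pools can be improved. There are $n=FM$ individuals in $F$ families of size $M$. Exactly $k_f\le F/2$ families are infected, each with $k_m\le M/2$ infected members. The error probability must be at most $e^{-s}$, where $\Omega(\log n)\le s\le k_m$. When $M/k_m$ is at most polynomial in $s$, or at least exponential in $s$, we determine the order of the optimal number of tests for every pool size and every number of stages $r\ge2$. Four stages always match full adaptivity up to a constant factor, and for some parameters three do not. Two stages can lose a factor $\log n/\log\log n$ against three at polynomially small error, and a power of $n$ at smaller error. Even with two stages, screening members before the infected families are known can save a factor $\log n/\log\log n$ over the existing scheme. For large, densely infected families and an explicit range of pool sizes, however, that scheme is optimal among two-stage schemes up to a factor $1+o(1)$.

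## I. Introduction

In group testing (GT) [1], a test on a pool of individuals is positive exactly when the pool contains an infected one. Tests are run in *stages*, and the pools of a stage may depend only on the outcomes of earlier stages. Since each stage takes time, one wants to know how many stages are needed to approach the best fully adaptive scheme. In classical GT, two stages suffice up to a constant factor [2], [3].

Nikolopoulos et al. [4] introduced a model in which infections are confined to a few families. Jain, Cardone and Mohajer [5] added a *sparsity constraint*, that is, an upper limit on the pool size. Their scheme finds the infected families by pooling a few representatives of each family, and then tests the members of these families in a second stage. They prove an achievability bound, but no converse.

In this work, we show that the two features together make two stages insufficient. A first stage with small pools can find the infected families while touching almost none of their members. The second stage then faces a non-adaptive problem, and one stage is in effect lost. Small pools can cost a further stage inside the infected families.

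Under the assumptions (1) below, our results are as follows.

- Theorems 1 and 2 bound the number of tests for two, three, and four or more stages. The lower bounds allow arbitrary pools in the last stage.
- The bounds match for every pool size when $M/k_m\le s^{O(1)}$ or $M/k_m\ge e^{\Omega(s)}$ (Corollary 1). In particular, four stages are always sufficient and sometimes necessary for order-optimality.
- Theorem 3 finds the leading constant for two stages when families are densely infected and the pool size lies in a stated range.

For the remaining values of $M/k_m$, our two- and three-stage bounds need not match.

**Notation.** Logarithms are natural. The *total size* of a list of pools is the sum of their sizes. We set
$$\varphi(w)=\begin{cases}1,&0<w\le1,\\ w/(1+\log w),&w\ge1.\end{cases}$$
This function is non-decreasing, and satisfies $1\le\varphi(w)\le\max\{1,w\}$ and $\varphi(w/2)\ge\varphi(w)/2$.

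## II. System Model

We use the model of [5]. A set $\mathcal D$ of $k_f$ infected families is chosen uniformly among the $F$ families. Each family in $\mathcal D$ independently receives a uniformly random set of $k_m$ infected members. Nobody else is infected. Tests are noiseless, and each pool has at most $\rho$ members ($\rho_T$ in [5]).

Let $T_r$ be the least $T$ for which some $r$-stage scheme, possibly randomized, never uses more than $T$ tests and finds the infected set with error probability at most $\epsilon=e^{-s}$. Let $T_\infty$ be the same quantity for fully adaptive schemes. Throughout, we fix $\lambda>0$ and assume
$$F\ge2k_f,\qquad \lambda\log n\le s\le k_m\le M/2. \tag{1}$$
The error criterion of [5] is $s=\lambda\log n$. We take $n$ to be large, and implicit constants may depend on $\lambda$.

**Table I: Derived quantities.**

| Quantity | Meaning |
|---|---|
| $k=k_fk_m$ | Number of infected members |
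| $L=M/k_m$ | Inverse prevalence in an infected family |
| $u=n/(k\rho)$ | Pools needed to cover everyone, per infected member |
| $v=L/\rho$ | Pools needed to cover the infected families, per infected member |
| $C=FLs/\rho$ | Pools needed to cover $Ls$ representatives of each family |

Note that $u=vF/k_f$ and $C=kus/k_m\le ku$.

## III. Preliminaries and Related Results

### A. Two-Stage and Non-Adaptive GT

In classical GT, a screening stage followed by individual tests uses $O(k\log(n/k))$ tests [2], [3]. One stage needs $\Theta(\min\{n,k\log n\})$ tests [6], [7], [8].

The converses in [3], [6]–[9] look for *disguised* individuals, all of whose pools contain some other infected individual. They bound the probability of being disguised with the Harris inequality [10]: increasing events of independent random variables are positively correlated. We use the same idea. The two-stage converses in [3], [9] concern zero error under an i.i.d. prior, where the second stage reduces to individual testing. That reduction is not available here. The works [7], [8] pass from an i.i.d. prior to a fixed number of infections by a coupling. We need a local version of this coupling, because each of many families has a fixed count.

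### B. Sparsity-Constrained GT

Without community structure, pools of size $\rho$ force $\Omega(n/\rho)$ tests. This order is achievable in one stage when $k=n^\theta$ and $\rho=(n/k)^\beta$ for constants $\theta,\beta<1$ [11]. Exact constants for bounded $\rho$, and adaptive algorithms, appear in [12].

### C. The Two-Stage Community Scheme

For $s=\lambda\log n$, the first stage of [5] uses $O(C+k_f\log n)$ tests. Its second stage tests the $k_fM$ members of the infected families individually, or applies non-adaptive GT to each of these families. The regime of main interest in [5] is $L=O(1)$ and $M=\omega(\log n)$.

## IV. The Proposed Schemes and Lower Bounds

### A. Building Blocks

Let $\mathcal N$ be the whole population and $W$ the set of members of infected families. Thus $|\mathcal N|=uk\rho$ and $|W|=kL=vk\rho$. To *query* a set, we cut it into as few pools of size at most $\rho$ as possible and take the OR of the outcomes. Each block below takes one stage, and each adapts a known technique.

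**Find.** This is a variant of the first stage of [5]. We repeat the following $J=\lceil14\log(2F/\epsilon)\rceil$ times in parallel. Each family draws $\lceil L\rceil$ representatives uniformly with replacement and puts them all in one of $4k_f$ buckets, chosen uniformly. Every bucket is queried.

The bucket of an infected family is positive with probability at least $1-e^{-1}>0.63$. That of a healthy family is positive with probability at most $1/4$. We declare a family infected if its bucket is positive at least $0.44J$ times. By Hoeffding's inequality [13], the error probability is at most $Fe^{-J/14}\le\epsilon/2$. The number of tests is at most
$$J(4k_f+F\lceil L\rceil/\rho)=O(C+k_fs)=O(C+k).$$

**Split.** As in [1], we partition a set of at most $wk\rho$ members into at most $wk+1$ pools and clear the negative pools. At most $k\rho$ members remain.

**Screen.** This follows [2], [3]. Suppose that $|V|\le wk\rho$ and $R\ge\max\{2,w\}$. We may assume $w\ge1$. We repeat the following $\lceil\log R/(1+\log w)\rceil$ times in parallel. Each member of $V$ joins one of $\lceil ekw\rceil$ buckets uniformly, every bucket is queried, and negative buckets are cleared. The number of tests is at most
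$$5k(w+\varphi(w)\log R)=O(k\varphi(w)\log R).$$
No infected member is cleared. Given the buckets of the infected members, the healthy members remain uncleared independently, each with probability at most $1/R$. We use two values of $R$.

- **Exact** takes $R=2n/\epsilon$. It clears all healthy members of $V$ with probability at least $1-\epsilon/2$.
- **Coarse** takes $R=L$. The number of uncleared healthy members of $V\cap W$ is dominated by a binomial variable of mean $k$. It exceeds $8k$ with probability at most $(e/8)^{8k}\le\epsilon/2$.

### B. Achievability

**Theorem 1.** *Under (1),*
$$T_2=O\big(C+k\min\{L,\ \varphi(v)s,\ u+s,\ \varphi(u)\log L\}\big), \tag{2}$$
$$T_3=O\big(C+k\min\{\varphi(v)\log L,\ v+s,\ u+\log L\}\big), \tag{3}$$
$$T_4=O\big(C+k(v+\log L)\big). \tag{4}$$

*Proof.* We use the schemes of Table II. From the second stage on, each step is applied to the members of $W$ that have not been cleared. After Split, we may take $w=1$. After Coarse, at most $9k$ individual tests are needed.

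**Table II: The schemes. The last column is the order of the cost beyond Find, divided by $k$.**

| Stage 1 | Stage 2 | Stage 3 | Stage 4 | Cost |
|---|---|---|---|---|
| Find | Individual | | | $L$ |
| Find | Exact | | | $\varphi(v)s$ |
| Find, and Split on $\mathcal N$ | Exact | | | $u+s$ |
| Find, and Coarse on $\mathcal N$ | Individual | | | $\varphi(u)\log L$ |
| Find | Coarse | Individual | | $\varphi(v)\log L$ |
| Find | Split | Exact | | $v+s$ |
| Find, and Split on $\mathcal N$ | Coarse | Individual | | $u+\log L$ |
| Find | Split | Coarse | Individual | $v+\log L$ |

Each scheme uses Find and at most one screening, so it errs with probability at most $\epsilon$. A scheme stops if it would exceed its budget, which happens only when one of these two steps has failed. The fourth scheme requires $u\le L$. If $u>L$, then $\varphi(u)\log L\ge L/3$, and we use the first scheme instead. ∎

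The first two rows follow the design of [5]. The third and fourth rows spend first-stage tests on members whose families may turn out to be healthy.

### C. Converse

**Theorem 2.** *Assume (1), and let $g=\min\{L,s\}$. Then*
$$T_\infty=\Omega\big(C+k(v+\log L)\big), \tag{5}$$
$$T_2=\Omega\big(k\min\{L,\ \varphi(v)s,\ u+\varphi(u)\log g\}\big), \tag{6}$$
$$T_3=\Omega\big(k\min\{u,\ \varphi(v)\log g\}\big). \tag{7}$$

The bound (5) is a baseline that follows from counting and covering arguments. Our main contribution is (6) and (7). The proof is in Section VI.

**Theorem 3.** *Assume (1), $s=o(k_m)$, $L=o(s)$ and $\rho=o(F/k_f)$. Then $T_2\ge(1-o(1))k_fM$. If also $\rho=\omega(Fs/k)$, then $T_2=(1+o(1))k_fM$.*

The proof is in Section VII.

## V. Analysis and Comparison

By (4) and (5), we have $T_4=\Theta(T_\infty)$ whenever (1) holds. The next result settles two and three stages.

**Corollary 1.** *Assume (1) and fix $A\ge1$. If $L\le s^A$ or $\log L\ge s/A$, then (2) and (3) hold with $\Theta$ in place of $O$, with constants that depend on $\lambda$ and $A$.*

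The proof is in Appendix A. For $\epsilon=n^{-\lambda}$, the corollary covers all $L\le(\log n)^{O(1)}$ and all $L\ge n^{\Omega(1)}$. For $s\ge n^{\Omega(1)}$, it covers every $L$.

Table III gives four examples, with $F=M=n^{1/2}$ and $k_f=n^{1/4}$ up to rounding. In each of them $C=O(k)$.

**Table III: Orders of the optimal numbers of tests.**

| | $L$ | $\rho$ | $\epsilon$ | $T_2/k$ | $T_3/k$ | $T_4/k$ |
|---|---|---|---|---|---|---|
| (a) | $\log n$ | $n$ | $n^{-\lambda}$ | $\log\log n$ | $\log\log n$ | $\log\log n$ |
| (b) | $\log n$ | $\frac{L}{\log\log n}$ | $n^{-\lambda}$ | $\log n$ | $\frac{(\log\log n)^2}{\log\log\log n}$ | $\log\log n$ |
| (c) | $n^{1/10}$ | $\frac{L}{\log n}$ | $n^{-\lambda}$ | $\frac{\log^2n}{\log\log n}$ | $\log n$ | $\log n$ |
| (d) | $n^{1/10}$ | $\frac{L}{\log n}$ | $e^{-n^{1/10}}$ | $n^{1/10}$ | $\frac{\log^2n}{\log\log n}$ | $\log n$ |

**• Where the scheme of [5] cannot be improved.** Let $2\le L=O(1)$, $M=\omega(\log n)$ and $\epsilon=n^{-\lambda}$. By (5), the scheme is order-optimal. If $F\log n/k\ll\rho\ll F/k_f$, it uses $(1+o(1))k_fM$ tests. By Theorem 3, no two-stage scheme improves the leading constant.

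**• Where two stages can do better.** In example (a), the scheme of [5] uses $\Theta(k\log n)$ tests, while the optimum is $\Theta(k\log\log n)$. More generally, if $L\to\infty$ and $\rho=\omega(F/k_f)$, then $u=o(L)$ and (2) gives $T_2=o(k_fM)$. Hence $F/k_f$ is the right scale for the upper limit on $\rho$ in Theorem 3.

**• The value of further stages.** In examples (b) and (d), we have $T_2\gg T_3\gg T_4$. The ratio $T_2/T_3$ is of order $\log n/\log\log n$ in (c), and is $n^{1/10-o(1)}$ in (d). Both features of the model are needed for a fourth stage to help. If $\rho\ge n/k$, then (2) already matches (5). If $F=O(k_f)$, so that the families reveal little, then (3) matches (5).

**• The second-stage count in [5].** For $\rho=o(L)$, Section IV-B of [5] gives the second stage a cost of order $k_f(M/\rho)\log n/\log M$. In example (c), this would make the total $O(k\log n)$, which (6) rules out. That expression therefore needs a further hypothesis, such as the polynomial gap between $\rho$ and $L$ assumed in [11].

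## VI. Proof of Theorem 2

By fixing the random choices of a scheme, we may assume that it is deterministic. An infected set is *ambiguous* if another admissible set gives the same outcomes. Under a uniform prior, the error probability is at least half the probability of ambiguity.

A *$(K,m,a)$-instance* consists of $K$ disjoint blocks of $m$ members. Each block independently contains a uniformly random set of $a$ infected members. We write $\kappa=Ka$ and $\ell=m/a$, and require $\ell\ge2$. When the status of a member is revealed to a scheme, we delete that member from all pools. The original outcomes can still be computed, and no pool grows.

We use four propositions, which are proved in Appendices B–E.

**Proposition 1.** *Under (1), the bound (5) holds.*

The next proposition disguises one or two members when the number of infections in each block is fixed.

**Proposition 2.** *Let $V_1,\dots,V_K$ be disjoint sets with $b+2\le|V_j|\le m$. Consider $T$ pools in their union, of total size at most $Tm/(bw)$ for some $w>0$. Let $S$ be a random set of one or two members with $\mathbb P[y\in S]\le\beta/(Km)$ for all $y$. Suppose that, with probability at least $1/2$, no member of $S$ forms a pool by itself. Suppose also that*
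$$H:=1+\frac{\beta T}{Kb\,\varphi(w)}\le\frac b{128}.$$

*(i) Given $S$, let $Z$ consist of $b$ uniformly random members of each $V_j\setminus S$, chosen independently across $j$. With probability at least $e^{-35H}$, the set $Z$ meets every pool that contains exactly one member of $S$.*

*(ii) Let $S$ be a uniform pair from a uniformly chosen $V_j$. Let the $V_j$ contain independent uniform infected sets of prescribed sizes $a_j\in[b+1,|V_j|-1]$. Then every decoder for these pools errs with probability at least $\frac12e^{-35H}$.*

The condition on the total size always holds for small enough $w$, and then $\varphi(w)=1$.

Now consider a scheme for a $(K,m,a)$-instance. Let $Z$ consist of $\lfloor a/2\rfloor$ uniformly random members of each block. A member outside $Z$ is *hidden* if every first-stage pool containing it meets $Z$.

**Proposition 3.** *Suppose that an $r$-stage scheme, $r\ge2$, has error probability at most $\epsilon'$. Suppose that a uniform member outside $Z$ is hidden with probability at least $\delta$, where $\delta a\ge64$. Then there is an $(r-1)$-stage scheme, with no more tests and no larger pools, that has error probability at most $8\epsilon'/\delta$ on a $(K',m',a')$-instance with*
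$$K'\ge\delta K/8,\qquad a'\ge\delta a/8,\qquad \ell'\ge\max\{2,\ell/2\}.$$

**Proposition 4.** *There are absolute constants $c,\sigma_0>0$ with the following property. Consider a scheme with at most $T$ tests and error probability at most $e^{-\sigma}$ on a $(K,m,a)$-instance, where $\sigma_0\le\sigma\le a$.*

*(i) If it has one stage and pools of size at most $\rho$, then $T\ge c\kappa\min\{\ell,\varphi(\ell/\rho)\sigma\}$.*

*(ii) If it has two stages and its first-stage pools have total size at most $T\ell/w$, then $T\ge c\kappa\min\{\varphi(w)\log\gamma,\sqrt\gamma\}$, where $\gamma=\min\{\ell,\sigma\}$.*

We now prove (6) and (7). Fix an $r$-stage scheme with at most $T$ tests, where $r\in\{2,3\}$.

**Revealing the families.** The first-stage pools do not depend on $\mathcal D$. Their intersections with $W$ therefore have expected total size at most $T\rho k_f/F=TL/u$. By Markov's inequality, this size is at most $2TL/u$ with probability at least $1/2$. So we can fix $\mathcal D$ and obtain a scheme for the $(k_f,M,k_m)$-instance with
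$$\text{error probability}\le2\epsilon,\qquad\text{first-stage total size}\le2TL/u. \tag{8}$$

**Removing the first stage.** Suppose that $T\le ku/4$. By (8), at least half of the $kL$ members lie in no first-stage pool. So Proposition 3 applies with $\delta=1/2$. It gives an $(r-1)$-stage scheme for an instance with
$$\kappa'\ge k/256,\qquad a'\ge k_m/16,\qquad \ell'\ge\max\{2,L/2\}.$$
Its error probability is at most $32\epsilon\le e^{-s/16}$.

We apply Proposition 4 to this scheme with $\sigma=s/16$. For $r=2$ we use part (i). For $r=3$ we use part (ii) with $w=\ell'/\rho\ge v/2$. Including the case $T>ku/4$, we obtain
$$T_2=\Omega\big(k\min\{u,\ L,\ \varphi(v)s\}\big), \tag{9}$$
$$T_3=\Omega\big(k\min\{u,\ \varphi(v)\log g,\ \sqrt g\}\big). \tag{10}$$

**A first stage that touches most members.** For $r=2$, we can also apply Proposition 4(ii) directly to (8), with $w=u/2$ and $\sigma=s/2$. This gives
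$$T_2=\Omega\big(k\min\{\varphi(u)\log g,\ \sqrt g\}\big). \tag{11}$$

**Combining the bounds.** For every $w>0$,
$$w+\min\{\varphi(w)\log g,\sqrt g\}=\Omega(\varphi(w)\log g). \tag{12}$$
Indeed, $\varphi(w)\log g$ is $O(\sqrt g)$ if $w\le g^{1/4}$, and is at most $4w$ otherwise.

If $u\ge\min\{L,\varphi(v)s\}$, then (9) implies (6). Otherwise, (9) gives $T_2=\Omega(ku)$, and (6) follows from (11) and (12) with $w=u$. Finally, $T_3=\Omega(kv)$ by (5), so (7) follows from (10) and (12) with $w=v$. ∎

## VII. Proof of Theorem 3

Let $N=k_fM$. The first scheme of Table II uses $N+O(C+k_fs)$ tests. This is $(1+o(1))N$ when $\rho=\omega(Fs/k)$.

For the lower bound, fix $\eta\in(0,1)$. Suppose that, for arbitrarily large $n$, a two-stage scheme uses $T\le(1-\eta)N$ tests. Fix $\mathcal D$ as in (8). The first stage touches at most $2T\rho k_f/F=o(N)$ members of $W$. Call these members *fixed* and the other members of $W$ *free*. We reveal the statuses of the fixed members, which determines the second-stage pools.

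Next, we apply two rules for as long as possible, without revealing anything further.

1. If a second-stage pool has exactly one free member, fix that member.
2. If a family has fewer than $\eta M/4$ free members, fix all of them.

The first rule fixes at most $T$ members in total, and the second at most $\eta N/4$. So at least $\eta N/2$ members remain free. They form sets $V_1,\dots,V_K$ in distinct families, with $K\ge\eta k_f/2$ and $\eta M/4\le|V_j|\le M$. No second-stage pool has exactly one free member. We now reveal the statuses of the newly fixed members.

Consider a family with at least $\eta M/4$ members untouched by the first stage. Their infected proportion is within a factor $1\pm0.1$ of $1/L$, except with probability $e^{-\Omega(\eta k_m)}$. This is the Chernoff bound for sampling without replacement [13]. Given the first revelation, the sets $V_j$ are determined, and the infections are uniform among the untouched members of each family. The same bound therefore applies again when we pass from the untouched members to $V_j$.

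Since $k_m=\omega(\log n)$, a union bound shows that, with probability at least $1/2$, every $V_j$ has infected proportion in $[0.8/L,1.25/L]$. Fix revealed data for which this holds and the conditional error probability is at most $4\epsilon$. The $V_j$ then contain independent uniform infected sets of known sizes $a_j$, where $\eta k_m/5\le a_j\le|V_j|-1$.

Apply Proposition 2(ii) with $m=M$, $b=\lfloor\eta k_m/6\rfloor$, $\beta=8/\eta$ and $\varphi(w)=1$. Here $H=O(L/\eta^3)=o(s)$, so $H\le b/128$. The error probability is thus at least $e^{-o(s)}>4\epsilon$, which is a contradiction. ∎

## Appendix A: Proof of Corollary 1

By (5), we may add $C+k(v+\log L)$ to the lower bounds (6) and (7).

If $L\le s^A$, then $\log g\ge(\log L)/A$. So (6) matches (2). Also,
$$\log L+\min\{u,\varphi(v)\log L\}\ge\min\{u+\log L,\ \varphi(v)\log L\},$$
so (7) matches (3).

If $\log L\ge s/A$, then (5) gives $\Omega(C+k(v+s))$, which matches (3). Also,
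$$s+\min\{L,\varphi(v)s,u\}\ge\min\{L,\ \varphi(v)s,\ u+s\},$$
so (6) matches (2). ∎

## Appendix B: Proof of Proposition 1

**The term $k\log L$.** Counting outcomes as in [4] gives $2^T\ge(1-\epsilon)\binom M{k_m}^{k_f}\ge L^k/2$.

**The term $C$.** Suppose that $T\le C/32$. Write the infected set as $X_0\cup B$, where $B$ is its part in a uniformly chosen infected family $f$. Given $X_0$, the family $f$ is uniform among at least $F/2$ candidates.

Run the scheme on the outcomes generated by $X_0$ alone, stopping with an arbitrary output if no admissible set fits them. This run touches at most $T\rho\le FLs/32$ members. With probability at least $1/2$, it touches only $t\le Ls/8\le M/8$ members of $f$. In that case, $B$ avoids them with probability at least
$$(1-2t/M)^{k_m}\ge e^{-4t/L}\ge e^{-s/2}.$$
When $B$ avoids them, the true run coincides with this one, so its output depends only on $X_0$. A set that depends only on $X_0$ is correct with probability at most $\binom M{k_m}^{-1}\le2^{-s}$. The error probability is therefore at least $\frac12e^{-s/2}-2^{-s}>\epsilon$.

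**The term $kv$.** Suppose that $T\le kv/8$, so that $T\rho\le k_fM/8$. Fix $\mathcal D$ with conditional error probability at most $\epsilon$. Some $f\in\mathcal D$ has at most $M/8$ tested members in expectation.

List the members of $f$ in the order in which they are first tested. Put untested members last and break ties by index. Given the statuses in the other families, each entry is determined by the statuses of the earlier entries. Hence the statuses along the list form a uniformly random arrangement.

The last $\lceil M/2\rceil$ entries are untested with probability at least $3/4$. They all have the same status with probability at most $2^{1-k_m}$. So, with probability at least $1/2$, the family has an untested infected member and an untested healthy member. Exchanging them changes no outcome, and the error probability is at least $1/4>\epsilon$. ∎

## Appendix C: Proof of Proposition 2

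### A. Proof of Part (i)

For a non-empty pool $P$, let
$$z_P=\frac{|P|b}{m},\qquad \chi_P=\log\frac{32}{\min\{1,z_P\}}\ge1.$$
Call $P$ *relevant* if $|P|\ge2$ and $|P\cap S|=1$. A relevant pool has $|P\setminus S|\ge|P|/2$. We build $Z$ from two samples. Note that $b\ge128$.

**The first sample.** Let $Z_1$ consist of $\lfloor b/2\rfloor\ge b/3$ uniform draws, with replacement, from each $V_j\setminus S$. It misses a relevant pool $P$ with probability at most $e^{-z_P/6}$. Let $\Gamma$ be the sum of $\chi_P$ over the relevant pools that $Z_1$ misses.

Define $h(0)=0$, $h(z)=z\log(e/z)$ for $0<z\le1$, and $h(z)=1$ for $z\ge1$. This function is concave and non-decreasing, and $h(1/w)=1/\varphi(w)$. Considering $z_P\le1$ and $z_P\ge1$ separately, we find $z_Pe^{-z_P/6}\chi_P\le8h(z_P)$. The average of $z_P$ over all $T$ pools is at most $1/w$. By Jensen's inequality,
$$\mathbb E[\Gamma]\le\sum_P\frac{\beta|P|}{Km}e^{-z_P/6}\chi_P\le\frac{8\beta}{Kb}\sum_Ph(z_P)\le\frac{8\beta T}{Kb\,\varphi(w)}\le8H.$$
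So, with probability at least $1/4$, we have $\Gamma\le32H$ and no member of $S$ forms a pool by itself. Fix such $S$ and $Z_1$. At most $32H\le b/4$ relevant pools are missed.

**The second sample.** Let $Z_2$ contain each member outside $S$ independently with probability $b/(8m)$. It meets a relevant pool $P$ with probability at least $1-e^{-z_P/16}\ge e^{-\chi_P}$. By the Harris inequality, it meets all the missed pools with probability at least $e^{-32H}$.

We must check that $Z_2$ is not too large in the blocks where it is needed. Process the missed pools in order. If the current pool contains no member already found in $Z_2$, inspect its uninspected members one at a time until one is found. This search succeeds exactly when $Z_2$ meets all the missed pools, and it finds at most $b/4$ members.

Given a successful search, the uninspected members are still sampled independently. In any block, more than $b/4$ of them belong to $Z_2$ with probability at most $e^{-b/24}$, by the Chernoff bound. Since $(b/4)e^{-b/24}\le1/2$, with conditional probability at least $1/2$ every block containing a found member has $|Z_2\cap V_j|\le b/2$.

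**The coupling.** In block $j$, start with $(Z_1\cup Z_2)\cap V_j$ if $|Z_2\cap V_j|\le b/2$, and with $Z_1\cap V_j$ otherwise. Add uniformly random members of $V_j\setminus S$ until there are exactly $b$. Given $S$, this construction is independent across blocks and invariant under permutations of each $V_j\setminus S$. The resulting set therefore has the law of $Z$. It has the required property with probability at least $\frac18e^{-32H}\ge e^{-35H}$.

### B. Proof of Part (ii)

Order $S$ uniformly as $(x,x')$. Extend $Z\cup\{x\}$ by uniformly random members other than $x'$ until each block $j$ has $a_j$ members. The construction is invariant under permutations within each block, so the resulting set $X$ has the prior distribution.

On the event of part (i), replacing $x$ by $x'$ changes no outcome. A pool containing both of them stays positive, and a pool containing exactly one of them meets $Z$. So $X$ is ambiguous with probability at least $e^{-35H}$. ∎

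## Appendix D: Proof of Proposition 3

Let $b=\lfloor a/2\rfloor$. Generate the infected set by adding $a-b$ uniformly random members to $Z$ in each block. Let $U_j$ be the set of hidden members of block $j$. By hypothesis, the expected fraction of blocks with $|U_j|\ge\delta(m-b)/2$ is at least $\delta/2$.

Given $Z$, the numbers of infected and of healthy members in such a $U_j$ are hypergeometric. Their means are at least $\delta a/4$ and $\delta m/4$, respectively, and their variances are at most their means. By Chebyshev's inequality, each falls below half its mean with probability at most $16/(\delta a)\le1/4$.

Call block $j$ *good* if $U_j$ has at least $\delta a/8$ infected and at least $\delta m/8$ healthy members. The expected fraction of good blocks is at least $\delta/4$. So, with probability at least $\delta/8$, there are at least $K'=\lceil\delta K/8\rceil$ good blocks.

On this event, take the first $K'$ good blocks, and set
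$$a'=\lceil\delta a/8\rceil,\qquad m'=a'+\lceil\delta m/8\rceil.$$
Since $\delta a/8\ge8$, we have $m'/a'\ge\max\{2,\ell/2\}$. From each chosen $U_j$, pick $a'$ infected and $m'-a'$ healthy members uniformly, and call their union $V_j'$. Reveal $Z$, the sets $V_j'$, and the statuses of all members outside these sets.

Permuting the statuses inside a set $V_j'$ does not change the probability of the configuration given $Z$. It also preserves the counts in $U_j$, and hence the probability of picking $V_j'$. So, given the revealed data, the sets $V_j'$ form a $(K',m',a')$-instance.

Every first-stage pool that meets some $V_j'$ also meets $Z$. The revealed data therefore determine all first-stage outcomes, and only $r-1$ stages remain. By averaging, some value of these data has conditional error probability at most $8\epsilon'/\delta$. ∎

## Appendix E: Proof of Proposition 4

In both parts, let $b=\lfloor a/2\rfloor\ge a/3$. When applying Proposition 2, we pad the stage in question with empty pools so that it has exactly $T$ pools.

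### A. Proof of Part (i)

Suppose that $T<c_1\kappa\min\{\ell,\varphi(\ell/\rho)\sigma\}$ for a small absolute constant $c_1$. Let $S$ be a uniform pair from a uniform block, and take $\beta=2$ and $w=\ell/\rho$. The total size is at most $T\rho\le Tm/(bw)$. A member of $S$ forms a pool by itself with probability at most $2T/(Km)\le1/2$.

For small $c_1$ and large $\sigma_0$, we have $H\le1+6c_1\sigma\le\sigma/384\le b/128$. By Proposition 2(ii), the error probability is at least $\frac12e^{-35\sigma/384}>e^{-\sigma}$, which is a contradiction.

### B. Proof of Part (ii)

Counting outcomes gives $T\ge\kappa/2$. This proves the claim when $\gamma$ is at most any fixed constant, so we assume that $\gamma$ is large. Suppose that $T<c\kappa\min\{\varphi(w)\log\gamma,\sqrt\gamma\}$.

Apply Proposition 2(i) to the first stage, with $\beta=1$ and $S=\{x\}$ for a uniform member $x$. Its hypotheses hold because $T\le Km/2$ and $H\le1+3c\log\gamma\le b/128$. The pair $(x,Z)$ has the same law as in Proposition 3. So, for small $c$ and large $\gamma$, the member $x$ is hidden with probability at least
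$$e^{-35}\gamma^{-105c}\ge\gamma^{-1/6}=:\delta.$$

Since $\delta a\ge\gamma^{5/6}\ge64$, Proposition 3 yields a one-stage scheme for an instance with $\kappa'\ge\delta^2\kappa/64$ and $\ell'\ge\ell/2$. Let $\sigma'=\delta\gamma/8$, so that $\sigma_0\le\sigma'\le a'$. The error probability of this scheme is at most $8\gamma^{1/6}e^{-\sigma}\le e^{-\sigma'}$. Part (i) and $\varphi\ge1$ now give
$$T\ge c_1\frac{\delta^2\kappa}{64}\cdot\frac{\delta\gamma}8=\frac{c_1}{512}\,\kappa\sqrt\gamma.$$
This is a contradiction when $c\le c_1/512$. ∎
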